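\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\etaS}{\eta^{\mathcal S}}
\newcommand{\etaE}{\eta^{\rm even}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\polylog}{polylog}

\title{A randomized solver with small structured backward error\\ for matrix pencils arising in optimal control}
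\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized algorithm is given for continuous-time linear-quadratic control problems with $n$ states, $m\le n$ inputs, positive semidefinite weights and data of norm at most one. With probability at least $3/4$ it returns a feedback that is exactly optimal for a problem within distance $\delta$ whose pencil has the same block and symmetry structure. It also returns a Riccati solution and a feedback, in factored form, that are jointly exact for such a problem. It uses $n^\omega\polylog(n/\delta)$ bit operations, for any fixed $\omega$ above the exponent of matrix multiplication, and numbers with $\polylog(n/\delta)$ bits. No condition number enters these bounds. It is also shown that preserving only the even structure of the pencil is not enough: the even backward error of a feedback can be exponentially small in $n/m$ while the feedback stabilizes no nearby system.
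\end{abstract}

\section{Introduction}
This paper is concerned with matrix pencils
\begin{equation}\label{pencil}
L(z)=M-zN:=\mat{0&A&B\\A^H&Q&0\\B^H&0&S}-z\mat{0&E&0\\-E^H&0&0\\0&0&0},\qquad A=J-R,
\end{equation}
over $\F=\R$ or $\F=\C$. Here $J\in\F^{n,n}$ is skew-Hermitian, $R,E,Q\in\F^{n,n}$ and $S\in\F^{m,m}$ are Hermitian, $B\in\F^{n,m}$, and $1\le m\le n$. Since $M=M^H$ and $N=-N^H$, the pencil is \emph{even}. Its stable deflating subspace solves the problem of minimizing
\begin{equation}\label{lq}
\int_0^\infty x^HQx+u^HSu\,dt\qquad\text{subject to}\qquad E\dot x=Ax+Bu,\quad x(0)=x^0,
\end{equation}
over square integrable trajectories. The solution consists of a feedback $u=-Kx$ and a solution $X$ of a Riccati equation, which gives the optimal cost $(x^0)^HXx^0$.

Mehl, Mehrmann and Sharma \cite{MMS} determined or bounded, for $Q=0$, the backward errors of a single imaginary eigenvalue or eigenpair of \eqref{pencil} when only $J,R,E,B$ are perturbed; see also \cite{BS}. They found that these can be much larger than the backward errors under arbitrary even perturbations. This raises a question about the control problem as a whole. \emph{Can one compute, at the usual cost and in low precision, a solution that is exact for a nearby system with nearby weights?}

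The standard methods compute an invariant or deflating subspace \cite{Laub,VD}, possibly by transformations that respect the symmetry \cite{BMX,CLM}. At best, their error analysis gives a nearby Hamiltonian matrix or even pencil. Such a perturbation fills the zero blocks of \eqref{pencil}, or raises the rank of $BS^{-1}B^H$, and so adds inputs that the plant does not have. The risks of solving control problems through such subproblems are discussed in \cite{HKMP}, and a posteriori backward errors for Riccati equations are given in \cite{GL}. The closest positive result that we know is due to Mehrmann and Van Dooren \cite{MVD}. They restore the block structure of perturbed port-Hamiltonian pencils, with bounds that depend on the stability radius. For unstable plants there is a further obstacle: $K$ and $X$ can be exponentially large in $n/m$ on a whole neighbourhood of the data (Section~\ref{sec:even}), and then no structure-preserving regularization makes them small.

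We answer the question affirmatively for $Q,S\ge0$, with a randomized algorithm that runs in nearly matrix multiplication time (Theorem~\ref{main}). Low precision is meant as in \cite{BGKS1}: for data of norm at most one, backward error $\delta$ is reached with $\polylog(n/\delta)$ bits. No assumption is made on stabilizability, on the invertibility of $E$ or $S$, or on eigenvalues near the imaginary axis. The proof also shows that, after a small random perturbation of such data, the feedback has a polynomially bounded condition number with probability at least $0.9$, however large it is.

The method confines all ill-conditioning to one Pick matrix of displacement rank at most $m$. Such matrices typically have exponentially decaying eigenvalues \cite{BT}. For $m=1$ they are scaled Cauchy matrices, for which product formulas give high relative accuracy \cite{Dem}. For $m>1$ one can still eliminate on the generators \cite{GKO}, but normwise stability results such as \cite{CS} are too weak for our purpose. The main new tool is Theorem~\ref{key}: a Blaschke--Potapov product with separated zeros and generic directions is well conditioned away from its zeros, even where it is exponentially small. Lower bounds for the smallest singular value of random block Krylov matrices \cite{CEMMR} are related, but used directly they lead to a precision of order $n/m$. We also borrow the random perturbation of \cite{BGKS1}, the permuted Lagrangian graph bases of Mehrmann and Poloni \cite{MP}, and Hammarling's idea \cite{Ham} of computing a factor of $X$ in place of $X$.

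We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $C^\dagger$ for the pseudoinverse, $\cond C=\|C\|\|C^\dagger\|$, and $[j]=\{1,\dots,j\}$. A matrix is \emph{stable} if its eigenvalues have negative real parts. A \emph{Gaussian} matrix over $\F$ has independent standard normal entries in $\F$. The letter $c$ denotes absolute constants that may differ from place to place.

Section~\ref{sec:pre} collects known results. Section~\ref{sec:def} defines the backward errors and states the main theorem. Pick matrices are treated in Section~\ref{sec:pick} and applied to the pencil in Section~\ref{sec:forward}, and the proof is completed in Section~\ref{sec:back}. Section~\ref{sec:even} compares the structured and even backward errors.

\section{Preliminaries}\label{sec:pre}
Fix a number $\omega$ larger than the exponent of matrix multiplication; $\omega=3$ is allowed. We assume that the data can be read, and that uniform and Gaussian variables can be sampled, to any requested accuracy. The analysis refers to their exact values.

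Given a parameter $\rho\ge\max\{2,n\}$, a number or matrix is \emph{moderate} if its norm is at most $\rho^c$. A matrix $C$ of full rank is \emph{well conditioned} if $C$ and $C^\dagger$ are moderate. An algorithm with accuracy parameter $\eps\in(0,1)$ is \emph{fast} if it uses $n^\omega\polylog(\rho/\eps)$ bit operations on floating point numbers with $\polylog(\rho/\eps)$ bits. A matrix is \emph{computable} from some data if a fast algorithm finds it with error at most $\eps$, given the data with errors at most $\eps\rho^{-c}$. A bounded number of such steps can be composed.

The next theorem combines results of \cite{DDHK,DDH} and \cite[Proposition~1.1, Theorem~1.5, Corollary~1.7]{BGKS1} with the usual perturbation bounds for inverses and spectral projectors.

\begin{theorem}\label{tools}
Let $C$ be a moderate square matrix of order at most $2n$.
\begin{enumerate}
\item Products of moderate matrices are computable. If $C^{-1}$ is moderate, it is computable.
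\item If $(sI-C)^{-1}$ is moderate on the imaginary axis, then $\sign(C)$ is computable.
\item Let $C=V\Lambda V^{-1}$, where $\Lambda$ is diagonal and $V$ has unit columns. If $V^{-1}$ and the reciprocal of the smallest eigenvalue gap are moderate, then $V$ and $\Lambda$ are computable, up to order and phases, by a randomized algorithm that fails with probability at most $0.02$.
\end{enumerate}
\end{theorem}

For matrices of order $m$, the factor $n^\omega$ in the cost becomes $m^\omega$. If $S>0$ is well conditioned, then $S^{\pm1/2}$ are computable, as blocks of the sign of $\left[\begin{smallmatrix}0&S\\I&0\end{smallmatrix}\right]$. If all leading square submatrices of a moderate matrix are well conditioned, then its LU factors (or Cholesky factors) are well conditioned and computable. Indeed, their rows and columns are expressed through the inverses of these submatrices, and the recursive $2\times2$ block algorithm has $O(\log n)$ levels, each of which loses a moderate factor in accuracy.

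For the following result see \cite[Theorem~1.4]{BGKS1} if $\F=\C$ and \cite[Theorems~1.6 and~1.7]{BGKS2} if $\F=\R$.

\begin{theorem}\label{shatter}
Let $C\in\F^{n,n}$, $\|C\|\le1$ and $0<\theta\le1/(4n)$, and let $\Omega$ be Gaussian over $\F$. With probability at least $0.97$, we have $C+\theta\Omega=V\Lambda V^{-1}$ with $\Lambda$ diagonal and $V$ having unit columns, where $\|V^{-1}\|$ and the reciprocal of the smallest eigenvalue gap are at most $(n/\theta)^c$.
\end{theorem}

The cited probability bounds are for $n$ above an absolute constant. For bounded $n$, one pads $C$ with a diagonal block in Theorem~\ref{tools}(3). Theorem~\ref{shatter} then follows by applying the Carbery--Wright inequality \cite{CW} to the discriminant, since for bounded $n$ the gap controls $V^{-1}$.

Let $\xi$ be a Gaussian vector, $y$ a complex unit vector and $\alpha\in\C$. The real or the imaginary part of $y^H\xi$ has variance at least $1/2$, so
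\begin{equation}\label{anti}
\Pr(|\alpha+y^H\xi|\le t)\le2t .
\end{equation}
Let $W\in\C^{k,n}$ have rank $k$, let $C\in\C^{k,j}$ with $j\le k$, and let $\Omega$ be Gaussian. Applying \eqref{anti} to the distance of each column from the span of the others gives
\begin{equation}\label{smin}
\Pr\big(\sigma_{\min}(C+W\Omega)<t\,\sigma_{\min}(W)/\sqrt j\,\big)\le2jt .
\end{equation}

Finally we need the strict positive real lemma; see \cite[Chapter~13]{ZDG}.

\begin{theorem}\label{prl}
Let $-Z$ be stable, and suppose that
\[
\Phi(s)=I+C_*(sI+Z)^{-1}B_*+B_*^H(Z^H-sI)^{-1}C_*^H
\]
is positive definite on the imaginary axis. Then there are $\Pi=\Pi^H$ and $F$ such that
\begin{equation}\label{lure}
Z^H\Pi+\Pi Z=F^HF,\qquad F=C_*-B_*^H\Pi,\qquad A_*:=-Z-B_*F\ \text{ is stable}.
\end{equation}
The function $\Xi(s)=I+F(sI+Z)^{-1}B_*$ and its inverse have no poles in $\re s\ge0$, and $\Xi^H\Xi=\Phi$ on the imaginary axis.
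\end{theorem}

\section{Structured backward errors of optimal solutions}\label{sec:def}
Let $E$ be invertible and $S>0$, and put $A_0=E^{-1}A$ and $B_0=E^{-1}B$. We say that $(X,K)$ \emph{solves} $L$ if $X=X^H$ and
\begin{equation}\label{are}
A_0^HX+XA_0+Q=K^HSK,\qquad SK=B_0^HX,\qquad A_c:=A_0-B_0K\ \text{ is stable}.
\end{equation}
There is at most one such pair, and it is the solution of \eqref{lq}. The two equations state that
\begin{equation}\label{defl}
MU=NUA_c,\qquad U=\mat{U_1\\I\\-K},
\end{equation}
with $U_1=E^{-H}X$. In analogy with \cite{MMS} we define two backward errors.
\begin{enumerate}
\item The \emph{structured backward error} $\etaS(L,X,K)$ is the infimum of
\[
\big(\|[\Delta_J\ \Delta_R\ \Delta_E\ \Delta_B\ \Delta_Q]\|_F^2+\|\Delta_S\|_F^2\big)^{1/2}
\]
over perturbations of the blocks such that the perturbed pencil has the form \eqref{pencil} over $\F$, has $E$ invertible, $Q\ge0$ and $S>0$, and is solved by $(X,K)$. We put $\etaS(L,K)=\inf_X\etaS(L,X,K)$.
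\item The \emph{even backward error} $\etaE(L,K)$ is the infimum of $\|[\Delta_M\ \Delta_N]\|_F$ over even perturbations after which \eqref{defl} holds for some $U_1$ and some stable $A_c$.
\end{enumerate}
Clearly $\etaE(L,K)\le\sqrt2\,\etaS(L,K)$.

\begin{remark}\label{congr}
Let $T\in\F^{n,n}$ be invertible. The congruence with $\diag(T,T,I)$ replaces $J,R,E,Q,B$ by $T^HJT$, $T^HRT$, $T^HET$, $T^HQT$, $T^HB$. It preserves the form \eqref{pencil} and all definiteness properties, and it turns the solution $(X,K)$ into $(T^HXT,KT)$.
\end{remark}

\begin{theorem}\label{main}
Let $L$ be as in \eqref{pencil}, where $E,A,B,Q,S$ have norm at most one and $Q,S\ge0$. Let $0<\delta\le1/2$. There is a randomized algorithm that uses $n^\omega\polylog(n/\delta)$ bit operations on floating point numbers with $\polylog(n/\delta)$ bits and returns floating point matrices $\wh K,\wh Y,\wh\Gamma$ over $\F$ such that, with probability at least $3/4$,
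\begin{enumerate}
\item $\etaS(L,\wh K)\le\delta$;
\item $\etaS(L,\wh Y^H\wh Y,\wh\Gamma\wh Y)\le\delta$, where the two products are exact.
\end{enumerate}
The perturbations in 1 and 2, which may differ, preserve each of the properties $E\ge0$ and $R\ge0$ that $L$ has. If $S\ge\delta I$, one can have $\Delta_S=0$. If $Q=0$, statement 2 can be achieved with $\Delta_Q=0$.
\end{theorem}

In particular, for the pencils of \cite{MMS} with $Q=0$ and $S\ge\delta I$, statement 2 holds with perturbations of $J,R,E,B$ alone.

\section{Accurate computations with Pick matrices}\label{sec:pick}
In this section $0<\gamma\le1$, and the \emph{nodes} $z_1,\dots,z_n$ satisfy
\begin{equation}\label{nodes}
|z_i|\le1,\qquad\re z_i\ge\gamma,\qquad|z_i-z_k|\ge\gamma\quad(i\ne k).
\end{equation}
Let $f=(f_1,\dots,f_n)$ be vectors in $\C^m$ of which the first $p$ are nonzero. Put $F=[f_1\ \dots\ f_n]$ and $Z=\diag(z_i)$. The \emph{Pick matrix} $\Pi=[f_i^Hf_k/(\bar z_i+z_k)]$ is the solution of $Z^H\Pi+\Pi Z=F^HF$.

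For $\cI\subseteq[p]$, the principal submatrix $\Pi_\cI$ is the Gram matrix of the independent functions $e^{-z_it}f_i$ on $(0,\infty)$, so it is positive definite. Define the \emph{Blaschke--Potapov product}
\[
\Theta_\cI(s)=I_m-F_\cI\Pi_\cI^{-1}(sI+Z_\cI^H)^{-1}F_\cI^H .
\]
Let $g_i^\cI$, $i\in\cI$, be the columns of $F_\cI\Pi_\cI^{-1}$, and put $g_i^\cI=\Theta_\cI(z_i)f_i$ for $i\notin\cI$. We write $\Theta_\cI[f]$ and $g_i^\cI[f]$ to show the dependence on $f$, and abbreviate $g_i^j=g_i^{[j]}$. If $F$ and $\Pi$ are partitioned after the index $j$, then
\begin{equation}\label{G}
[g_1^j\ \dots\ g_n^j]=[G_1\ \ G_2]:=[F_1\Pi_{11}^{-1}\quad F_2-F_1\Pi_{11}^{-1}\Pi_{12}].
\end{equation}
Our aim is to compute these vectors with small relative errors, although $\Pi_{11}$ may be exponentially ill conditioned.

\subsection{Conditioning of Blaschke--Potapov products}
The following facts are classical \cite{BGR,GKO}. We include the short proof. Put $\beta_k(s)=(s-z_k)/(s+\bar z_k)$, and note that $\gamma/2\le|\beta_k(z_i)|\le1$ for $i\ne k$.

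\begin{lemma}\label{facts}
Let $\cI,\cJ\subseteq[p]$ be disjoint.
\begin{enumerate}
\item $\Theta_\cI(z_i)f_i=0$ for $i\in\cI$, and $\Theta_\cI(s)^{-1}=\Theta_\cI(-\bar s)^H=I+\sum_{i\in\cI}f_i(g_i^\cI)^H/(s-z_i)$.
\item $\Theta_{\cI\cup\cJ}=\Theta_\cJ[g^\cI]\,\Theta_\cI$.
\item $\Theta_{\{k\}}(s)=I-\frac{2\re z_k}{s+\bar z_k}\frac{f_kf_k^H}{\|f_k\|^2}$ has the singular values $1,\dots,1,|\beta_k(s)|$. Moreover $\det\Theta_\cI=\prod_{k\in\cI}\beta_k$, and $\Theta_\cI(s)$ is contractive for $\re s\ge0$ and unitary for $\re s=0$.
\item For $i\in\cI$ we have $g_i^\cI=2\re z_i\,w/\|w\|^2$, where $w=\Theta_{\cI\setminus i}(z_i)f_i$.
\item With $g=g^j$ and the partition \eqref{G},
\[
(\Pi_{11}^{-1})_{ki}=\frac{g_k^Hg_i}{z_k+\bar z_i}\quad(k,i\le j),\qquad
(\Pi_{11}^{-1}\Pi_{12})_{ki}=\frac{g_k^Hg_i}{z_i-z_k}\quad(k\le j<i).
\]
The Schur complement of $\Pi_{11}$ is the Pick matrix of $g_{j+1},\dots,g_n$.
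\end{enumerate}
\end{lemma}

\begin{proof}
Statement 1 follows from $(z_iI+Z^H)^{-1}F^Hf_i=\Pi e_i$ and, by multiplying out, from $F^HF=(sI+Z^H)\Pi-\Pi(sI-Z)$. It implies a \emph{division rule}: if $\Psi$ is rational and bounded in $\re s\ge0$, and $\Psi(z_i)f_i=0$ for $i\in\cI$, then $\Psi\Theta_\cI^{-1}$ is bounded there too.

By this rule, applied once in one direction and twice in the other, each side of 2 times the inverse of the other side is bounded. These two quotients are unitary on the axis, hence contractive in the half plane. As they are inverse to each other, they are unitary there, and so constant. Their value at infinity is $I$, which proves 2. Statement 3 follows from 1 and 2. For 4, compare the residues at $z_i$ of the inverses in 2 for the sets $\cI\setminus i$ and $\{i\}$.

The first block row of $Z^H\Pi+\Pi Z=F^HF$ gives $Z_1\Pi_{11}^{-1}+\Pi_{11}^{-1}Z_1^H=G_1^HG_1$, and then $YZ_2-Z_1Y=G_1^HG_2$ for $Y=\Pi_{11}^{-1}\Pi_{12}$. Compressing the whole equation with $\left[\begin{smallmatrix}-Y\\I\end{smallmatrix}\right]$ gives the claim on the Schur complement.
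\end{proof}

A product of $n$ such factors can have an exponentially large condition number. This does not happen if no $f_i$ is nearly orthogonal to the dominant singular direction of the product formed from the other vectors.

\begin{theorem}\label{key}
Let $\cI\subseteq[p]$ and $\tau\ge1$, and suppose that
\begin{equation}\label{tau}
\|\Theta_{\cI\setminus k}(z_k)\|\,\|f_k\|\le\tau\,\|\Theta_{\cI\setminus k}(z_k)f_k\|\qquad\text{for all }k\in\cI .
\end{equation}
Then $\cond\Theta_\cI(s)\le7n\tau/\gamma$ whenever $\re s\ge0$ and $|s-z_k|\ge\gamma/2$ for all $k\in\cI$.
\end{theorem}

\begin{proof}
The condition number is the norm of the rational function $\Psi=\Theta_\cI\otimes\Theta_\cI^{-1}$. In the right half plane, $\Psi$ has at most simple poles at the $z_k$, with residues $R_k=\Theta_\cI(z_k)\otimes f_k(g_k^\cI)^H$. By Lemma~\ref{facts}(2)--(4) and \eqref{tau},
\[
\|R_k\|\le\|\Theta_{\cI\setminus k}(z_k)\|\,\|f_k\|\,\frac{2\re z_k}{\|\Theta_{\cI\setminus k}(z_k)f_k\|}\le2\tau\re z_k .
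\]
The function $\Psi(s)-\sum_kR_k/(s-z_k)$ is analytic and bounded in the half plane. Since $\|\Psi\|=1$ on the imaginary axis, its norm there is at most $1+2n\tau$. The maximum principle gives $\|\Psi(s)\|\le1+2n\tau+4n\tau/\gamma$ at the points in question.
\end{proof}

The quantities that govern the computation are
\[
\kappa(f)=\max_{0\le j\le p,\ 1\le i\le n}\cond\Theta_{[j]\setminus i}(z_i),\qquad
\phi_j(i)=\prod_{k\in[j]\setminus i}|\beta_k(z_i)| .
\]
Neither changes if all nodes are multiplied by a positive number. The hypothesis \eqref{tau} holds for $\cI=[j]$ with $\tau=\kappa(f)$, so
\begin{equation}\label{circle}
\cond\Theta_{[j]}(s)\le7n\kappa(f)/\gamma\qquad\text{on each circle }|s-z_i|=\gamma/2 .
\end{equation}

\begin{lemma}\label{robust}
Let $\kappa=\kappa(f)$, and let $f'$ be a second family of vectors.
\begin{enumerate}
\item Let $O$ be rational with $\|O(s)^{\pm1}\|\le\mu$ for $\re s\ge0$. If $f_i'=O(z_i)f_i$ for $i\le p$, then $\kappa(f')\le\mu^4\kappa$.
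\item Let $\|f_i'-f_i\|\le\eps\|f_i\|$ for all $i$, where $\eps\le\gamma^2/(100n\kappa)$. Then $\kappa(f')\le2\kappa$, and
$\|g_i^j[f']-g_i^j[f]\|\le60n\kappa\gamma^{-2}\eps\,\|g_i^j[f]\|$ for all $i$ and all $j\le p$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By the division rule, $\Psi=\Theta_\cI[f']\,O\,\Theta_\cI[f]^{-1}$ and $\Psi^{-1}$ are bounded in the half plane. Their norms are at most $\mu$ on the axis, and hence throughout. Now use $\Theta_\cI[f']=\Psi\,\Theta_\cI[f]\,O^{-1}$.

2. Replace $f_k$ by $f_k'$ for one $k\le p$ at a time, and suppose that the value of $\kappa(\cdot)$ for the current family is at most $2\kappa$. Let $k\in\cI=[j]\setminus i$. Then $\Theta_\cI=\Psi\,\Theta_{\cI\setminus k}$, where $\Psi$ is the single factor with node $z_k$ and vector $w=\Theta_{\cI\setminus k}(z_k)f_k$.

The matrix $\Theta_{\cI\setminus k}(z_k)$ differs from $\Theta_{[j]\setminus k}(z_k)$ by at most one factor, so its condition number is at most $4\kappa/\gamma$. The replacement therefore changes the orthogonal projector onto $w$ by at most $4\kappa\eps/\gamma$, and $\Psi(z_i)$ by at most twice this. Since $\|\Psi(z_i)^{-1}\|\le2/\gamma$, it multiplies $\Theta_\cI(z_i)$ from the left by a matrix within $16\kappa\eps/\gamma^2$ of $I$.

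After at most $n$ replacements the accumulated factor is $I+\Delta$ with $\|\Delta\|\le32n\kappa\eps/\gamma^2\le1/3$. Thus $\cond(I+\Delta)\le2$, which closes the induction. The vector $\Theta_{[j]\setminus i}(z_i)f_i$ has changed by a relative amount of at most $\|\Delta\|+\frac43\kappa\eps\le34n\kappa\eps/\gamma^2\le0.34$. This proves the claim for $i>j$. For $i\le j$ use Lemma~\ref{facts}(4) and the identity
\[
\Big\|\frac{w'}{\|w'\|^2}-\frac{w}{\|w\|^2}\Big\|=\frac{\|w'-w\|}{\|w\|\|w'\|}.\qedhere
\]
\end{proof}

\subsection{Elimination on the generators}
Let $\nu=\lceil p/m\rceil$, $j_l=\min\{lm,p\}$ and $\cI_l=[j_l]\setminus[j_{l-1}]$. Start with $v=f$. At stage $l=1,\dots,\nu$ put $\Psi_l=\Theta_{\cI_l}[v]$ and replace, simultaneously,
\begin{equation}\label{elim}
v_i\leftarrow\Psi_l(-\bar z_i)v_i\quad(i\le j_{l-1}),\qquad v_i\leftarrow g_i^{\cI_l}[v]\quad(i>j_{l-1}).
\end{equation}
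In exact arithmetic $v=g^{j_l}$ after stage $l$. For $i>j_l$ this follows from $\Theta_{[j_l]}=\Psi_l\Theta_{[j_{l-1}]}$. For $i\le j_l$ it follows by comparing residues of the inverses, since $\Psi_l(-\bar z_i)=\Psi_l(z_i)^{-H}$ for $i\notin\cI_l$.

\begin{theorem}\label{accurate}
Let $1/\gamma$ and $\kappa=\kappa(f)$ be moderate. Suppose that the nodes are given with absolute errors, and the $f_i$ with relative errors, of at most $\eps\rho^{-c}$. Then a fast algorithm finds every $g_i^{j_l}$ with relative error at most $\eps$.
\end{theorem}

\begin{proof}
\emph{Propagation of errors.} Suppose that the input vectors have relative errors at most $u$, and that each stage evaluates \eqref{elim} on its actual input with relative error at most $u$ in every vector. We show that the results have relative errors at most $\rho^cu$, provided that $u\le\rho^{-c}$. It suffices to treat the last stage, because decreasing $p$ does not increase $\kappa$.

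Let $\Psi_l$ be defined exactly by the computed vectors, and put $\Theta^l=\Psi_l\cdots\Psi_1$. Let $f^{(0)}$ be the input. After stage $l$ put $f_i^{(l)}=\Theta^l(z_i)^{-1}v_i$ for $i>j_l$, and $f_i^{(l)}=f_i^{(l-1)}$ otherwise. By Lemma~\ref{facts}(2) and induction,
\[
\Theta^l=\Theta_{[j_l]}[f^{(l-1)}]=\Theta_{[j_l]}[f^{(l)}].
\]
If $\kappa(f^{(l-1)})\le2\kappa$, then $\|f_i^{(l)}-f_i^{(l-1)}\|\le2\kappa u\|f_i^{(l-1)}\|$. By induction and Lemma~\ref{robust}(2), every $f^{(l)}$ is within relative distance $8n\kappa u$ of $f$ and satisfies $\kappa(f^{(l)})\le2\kappa$.

Exact elimination applied to $f'=f^{(\nu)}$ produces the same functions $\Psi_l$. For $i>p$ the computed vector is exactly $g_i^p[f']$. For $i\le p$ it differs from $g_i^p[f']$ only through errors made at stages $l$ with $i\le j_l$. Such an error is afterwards multiplied by $\Psi(z_i)^{-H}$, where $\Psi=\Psi_\nu\cdots\Psi_{l+1}=\Theta^\nu(\Theta^l)^{-1}$.

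This function is analytic and invertible on the disc $|s-z_i|\le\gamma/2$. By \eqref{circle} and the maximum principle for $\Psi\otimes\Psi^{-1}$, we have $\cond\Psi(z_i)\le(14n\kappa/\gamma)^2$. Each of these at most $n$ errors thus changes the result by a relative amount of at most $\rho^cu$. Lemma~\ref{robust}(2) finally compares $g_i^p[f']$ with $g_i^p[f]$.

\emph{Implementation of a stage.} Scaling $v_i$ by a positive number leaves $\Psi_l$ unchanged and scales the new $v_i$ by the same or the reciprocal number. Using powers of two, we may assume that all nonzero $v_i$ have norms in $[1/2,2]$.

For $i>j_{l-1}$, the matrix $\Theta_{\cI_l\setminus i}[v](z_i)$ is a quotient of two matrices from the definition of $\kappa(f^{(l-1)})$. Its condition number is at most $4\kappa^2$, and its determinant has modulus at least $(\gamma/2)^m$. So its singular values lie in $[\gamma/(8\kappa^2),1]$. By Lemma~\ref{facts}(4),(5), the Pick matrix $\Pi'$ of $V'=[v_k]_{k\in\cI_l}$ is well conditioned. Moreover, nonzero vectors have norm at least $\rho^{-c}$ after the stage; for $i\le j_{l-1}$ this holds because $\Psi_l(z_i)$ is a contraction. It is therefore enough to evaluate \eqref{elim} with absolute error $u\rho^{-c}$.

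The new vectors are the columns of $V'\Pi'^{-1}$ and the vectors
\[
v_i-V'\Pi'^{-1}\big[v_k^Hv_i/(s_i+\bar z_k)\big]_{k\in\cI_l},\qquad i\notin\cI_l,
\]
where $s_i=z_i$ or $s_i=-\bar z_i$. All denominators have modulus at least $\gamma$, so errors in the nodes are amplified by a moderate factor. A stage needs one inversion and $O(n/m)$ products of order at most $m$, and $O(mn)$ scalar operations. The total is $(n/m)^2m^\omega\le n^\omega$, up to polylogarithmic factors. The exponents of the scale factors are $O(n\log\rho)$, so they are short.
\end{proof}

\subsection{A graded factorization of the inverse}
To factor $\Pi_{[p]}^{-1}$ we need an ordering of the nodes for which
\begin{equation}\label{order}
\phi_j(i)\le\rho\,\phi_j(k)\qquad\text{whenever }k\le j<i\le p .
\end{equation}
We obtain it by exchanges of the kind used in rank-revealing factorizations \cite{GE}.

\begin{lemma}\label{ordering}
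An ordering of $z_1,\dots,z_p$ that satisfies \eqref{order} with $\rho=(2n/\gamma)^{c\log(2n)}$ can be found from the nodes alone in $n^2\polylog(2n/\gamma)$ bit operations.
\end{lemma}

\begin{proof}
We use Pick matrices with $m=1$. Consider $q\ge2$ nodes with nonzero scalars $f_i$. Put $a_{ik}=-\log|\beta_k(z_i)|\ge0$ for $i\ne k$, and $a_{ii}=0$. For a set $\cI$ of $\lfloor q/2\rfloor$ indices with indicator vector $\chi$, define
\[
\mathcal E(\cI)=\tfrac12\chi^Ta\chi-\sum_{i\in\cI}\log|f_i|,\qquad
u_i=(a\chi)_i-\log|f_i|,\qquad t=\max_{k\in\cI,\,i\notin\cI}(u_k-u_i).
\]
Exchanging $k\in\cI$ with $i\notin\cI$ lowers $\mathcal E$ by at least $u_k-u_i$.

Put $h=\log(4/\gamma)$. For the Green kernel $\log|(s+\bar z)/(s-z)|$ of the half plane, the uniform probability measures on the circles $|s-z_i|=\gamma/2$ have mutual energies $a_{ik}$ and self-energies at most $h$. This kernel is positive definite \cite[Section~II.5]{ST}, so $a\ge-hI$. With $x=\chi'-\chi$ for any other set $\cI'$ of the same size, we get
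\[
\mathcal E(\cI)-\mathcal E(\cI')=-u^Tx-\tfrac12x^Tax\le\tfrac q2(t+h)\le qt\qquad\text{if }t\ge h .
\]
Compute the $u_i$ with error at most $0.1$, and make the best exchange as long as the computed $t$ exceeds $2h$. Each exchange lowers $\mathcal E$ by at least $t/2\ge1$, and so reduces $\mathcal E-\min\mathcal E$ by a factor of at most $1-1/(2q)$. At the end $t\le3h$.

Place $\cI$ first. By Lemma~\ref{facts}(3)--(5),
\begin{equation}\label{lagrange}
\gamma\,e^{u_k-u_i}\le|(\Pi_{11}^{-1}\Pi_{12})_{ki}|\le(2/\gamma)\,e^{u_k-u_i}.
\end{equation}
Now order $\cI$ recursively with the scalars $f_i$, and its complement with the scalars $g_i^\cI$, which generate the Schur complement. Start the recursion with all $f_i=1$.

The unit lower triangular factor of the Pick matrix satisfies
\[
\mathcal L=\mat{I&0\\\Pi_{21}\Pi_{11}^{-1}&I}\diag(\mathcal L',\mathcal L''),
\]
where $\mathcal L'$ and $\mathcal L''$ belong to the two subproblems. Hence $\|\mathcal L^{\pm1}\|\le(2n/\gamma)^{c\log(2n)}$. For a partition after any index $j$ we have $\Pi_{21}\Pi_{11}^{-1}=\mathcal L_{21}\mathcal L_{11}^{-1}$, and \eqref{lagrange} holds with $e^{u_k-u_i}=\phi_j(i)/\phi_j(k)$. This proves \eqref{order}.

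In every subproblem, $-\log|f_i|$ is the sum of the $a_{ik}$ over the nodes $k$ placed earlier, so $0\le\mathcal E\le n^2h$. A subproblem of size $q$ thus needs $O(q\log(2n/\gamma))$ exchanges of $O(q)$ operations each. Summing over the recursion gives the cost.
\end{proof}

\begin{theorem}\label{graded}
In the situation of Theorem~\ref{accurate}, let \eqref{order} hold and let $\|f_i\|^{\pm1}$ be moderate for $i\le p$. Then
\[
\Pi_{[p]}^{-1}=W_1^HD_1H_1D_1W_1,\qquad F_{[p]}\Pi_{[p]}^{-1}=\Gamma_1D_1W_1,
\]
where $W_1$ and $H_1>0$ are well conditioned, $D_1$ is diagonal with powers of two on the diagonal, and $\Gamma_1$ and $D_1^{-1}$ are moderate. A fast algorithm chooses $D_1$ and finds $W_1,H_1,\Gamma_1$ with error at most $\eps$.
\end{theorem}

\begin{proof}
The singular values of $\Theta_{[j]\setminus i}(z_i)$ are within a factor $\kappa$ of their geometric mean $\phi_j(i)^{1/m}$. Up to moderate factors, $\|g_i^j\|$ therefore equals $\phi_j(i)^{-1/m}$ for $i\le j$ and $\phi_j(i)^{1/m}$ for $j<i\le p$. Also, $\phi_{j_l}(i)^{1/m}$ and $\phi_{j_{l-1}}(i)^{1/m}$ differ by a factor of at most $2/\gamma$.

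For $k\in\cI_l$ let $d_k$ be a power of two within a factor $4$ of $\|g_k^{j_l}\|$, and put $D_1=\diag(d_k)$. By these estimates and \eqref{order}, the following are moderate:
\begin{equation}\label{sizes}
1/d_k,\qquad d_kg_k^{j_{l-1}},\qquad g_i^{j_l}/d_k\quad(i\le j_{l-1}),\qquad d_kg_i^{j_l}\quad(j_l<i\le p).
\end{equation}
Let $\left[\begin{smallmatrix}Y_l\\C_l\end{smallmatrix}\right]$, with $C_l$ square, consist of the columns $\cI_l$ of $\Pi_{[j_l]}^{-1}$. Repeated use of the block inversion formula gives $\Pi_{[p]}^{-1}=W_1^H\diag(C_l)W_1$, where the $l$th block columns of $W_1^H$ and of $W_1^{-1}$ are
\[
\mat{Y_lC_l^{-1}\\I\\0}\qquad\text{and}\qquad\Pi_{[p]}\mat{Y_l\\C_l\\0}.
\]
We now read off all entries from Lemma~\ref{facts}(5) and bound them by \eqref{sizes}. The second formula of that lemma shows that $W_1^{-1}$ is moderate. Write $C_l=D^{(l)}H^{(l)}D^{(l)}$ with $D^{(l)}=\diag(d_k)_{k\in\cI_l}$, and put $H_1=\diag(H^{(l)})$. Then $H^{(l)}$ is moderate. So is its inverse, which is the Pick matrix of the vectors $d_kg_k^{j_{l-1}}$. With $d=\min_{k\in\cI_l}d_k$,
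\[
Y_lC_l^{-1}=\big(Y_l(dD^{(l)})^{-1}\big)\,(H^{(l)})^{-1}\,\big(d\,(D^{(l)})^{-1}\big)
\]
is a product of three moderate matrices, so $W_1$ is moderate.

The $l$th block column of $F_{[p]}\Pi_{[p]}^{-1}W_1^{-1}$ has the columns $g_k^{j_l}$, $k\in\cI_l$. Thus $\Gamma_1$ has the columns $g_k^{j_l}/d_k$. Finally, $H^{(l)}$, $Y_l(dD^{(l)})^{-1}$ and $\Gamma_1$ are formed from the nodes and from moderate rescaled vectors $g_i^{j_l}$, which Theorem~\ref{accurate} provides. The work for each $l$ is that of one stage.
\end{proof}

\section{Forward errors for generic pencils}\label{sec:forward}
In this section $E$ is invertible and $S>0$, while $Q$ may be indefinite. We fix a diagonalization $E^{-1}A=V\Lambda V^{-1}$ with unit columns in $V$, in which $\lambda_1,\dots,\lambda_p$ are the eigenvalues with positive real part. The associated nodes are
\[
z_i=\bar\lambda_i\quad(i\le p),\qquad z_i=-\lambda_i\quad(i>p).
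\]

\begin{definition}
The pencil $L$, with this diagonalization, is \emph{$\rho$-generic} if
\begin{enumerate}
\item[(a)] $E^{\pm1}$, $S^{\pm1}$, $A$, $B$, $Q$ and $V^{-1}$ have norm at most $\rho$;
\item[(b)] $|\lambda_i-\lambda_k|\ge1/\rho$ for $i\ne k$, and $|\lambda_i+\bar\lambda_k|\ge1/\rho$ for all $i,k$;
\item[(c)] $S+B^H(sE-A)^{-H}Q(sE-A)^{-1}B\ge I/\rho$ on the imaginary axis;
\item[(d)] the columns $b_i$ of $(V^{-1}E^{-1}B)^H$ satisfy $\|b_i\|\ge1/\rho$ for $i\le p$, and $\kappa(b)\le\rho$.
\end{enumerate}
\end{definition}

Condition (c) follows from (a) and (b) if $Q\ge0$. Below, computability refers to the data $E,B,Q,S,V,\Lambda$.

\begin{remark}\label{normal}
Multiplying $E$ by $\rho^2$ multiplies $X$ by $\rho^2$ and leaves $K$ unchanged. We may therefore assume \eqref{nodes}, with $1/\gamma$ moderate. The \emph{normalized} pencil has the data
\[
(I,\Lambda,B',Q',I),\qquad B'=V^{-1}E^{-1}BS^{-1/2},\quad Q'=V^HQV,
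\]
in place of $(E,A,B,Q,S)$. If $(X',K')$ solves it, then $(V^{-H}X'V^{-1},S^{-1/2}K'V^{-1})$ solves $L$. By (b), the solution $P$ of $\Lambda^HP+P\Lambda=-Q'$ is moderate and computable.
\end{remark}

All partitions in the following are after the index $p$.

\begin{lemma}\label{reduce}
Let $L$ be $\rho$-generic. There is a moderate and computable $F=[f_1\ \dots\ f_n]$ such that $\kappa(f)$ and $1/\|f_i\|$, $i\le p$, are moderate and the normalized pencil is solved by
\begin{equation}\label{solution}
K'=[g_1^p\ \dots\ g_n^p],\qquad
X'=P-\diag(0,\Pi_{22})+[I\ \ {-\Pi_{12}}]^H\,\Pi_{11}^{-1}\,[I\ \ {-\Pi_{12}}].
\end{equation}
\end{lemma}

\begin{proof}
Write $B'=\left[\begin{smallmatrix}B_1\\B_2\end{smallmatrix}\right]$ and $C=B'^HP=[C_1\ C_2]$. We exchange states and costates for the unstable modes by putting
\[
Z=\diag(\Lambda_1^H,-\Lambda_2),\qquad B_*=\mat{-C_1^H\\B_2},\qquad C_*=[B_1^H\ \ C_2].
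\]
On the imaginary axis $Q'=(sI-\Lambda)^HP+P(sI-\Lambda)$. There the function $\Phi$ of Theorem~\ref{prl} satisfies
\[
\Phi(s)=I+C(sI-\Lambda)^{-1}B'+B'^H(sI-\Lambda)^{-H}C^H
=I+B'^H(sI-\Lambda)^{-H}Q'(sI-\Lambda)^{-1}B' .
\]
By (a)--(c), it is positive definite and well conditioned. Take $\Pi,F,A_*,\Xi$ from Theorem~\ref{prl}. Then $\Pi$ is the Pick matrix of $f$, and $\Xi^{\pm1}$ are moderate in $\re s\ge0$ by the maximum principle.

Column $i$ of $C_*=F+B_*^H\Pi$ reads
\begin{equation}\label{column}
C_*e_i=\Xi(\bar z_i)^Hf_i .
\end{equation}
Hence $F$ and $\Pi$ are moderate. For $i\le p$ we get $f_i=O(z_i)b_i$ with $O(s)=\Xi(\bar s)^{-H}S^{-1/2}$. Condition (d) and Lemma~\ref{robust}(1) now bound $1/\|f_i\|$ and $\kappa(f)$.

From \eqref{lure} we have
\begin{equation}\label{two}
A_*=-Z-B_*F,\qquad\Pi A_*=Z^H\Pi-C_*^HF .
\end{equation}
Thus $\left[\begin{smallmatrix}I\\-\Pi\end{smallmatrix}\right]$ spans the stable invariant subspace of the Hamiltonian matrix
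\[
\mathcal H=\diag(-Z,Z^H)-\mat{B_*\\-C_*^H}[C_*\ \ B_*^H].
\]
The Woodbury formula expresses $(sI-\mathcal H)^{-1}$ through $(sI+Z)^{-1}$, $(sI-Z^H)^{-1}$ and $\Phi(s)^{-1}$, so it is moderate on the axis. Hence $[\Sigma_1\ \Sigma_2]=I+\sign(\mathcal H)$ is computable. The projector $(I-\sign(\mathcal H))/2$ has the stable subspace as its range, which gives $\Sigma_2\Pi=\Sigma_1$ and $[\Pi\ I]\Sigma_2=2I$. So $\Sigma_2$ is well conditioned, and $\Pi=\Sigma_2^\dagger\Sigma_1$ and $F$ are computable.

Finally put
\[
U_x=\mat{\Pi_{11}&\Pi_{12}\\0&I},\qquad U_y=\mat{I&0\\-\Pi_{21}&-\Pi_{22}}.
\]
Regrouping the block rows of \eqref{two}, and the terms of $F=C_*-B_*^H\Pi$, yields
\[
U_xA_*=\Lambda U_x-B'F,\qquad U_yA_*=-\Lambda^HU_y+C^HF,\qquad F=B'^HU_y+CU_x .
\]
For $Y=U_y+PU_x$ this gives $YA_*=-\Lambda^HY-Q'U_x$ and $B'^HY=F$. So \eqref{are} holds with $X'=YU_x^{-1}$, $K'=FU_x^{-1}$ and $A_c=U_xA_*U_x^{-1}$. By \eqref{G}, this is \eqref{solution}.
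\end{proof}

\begin{theorem}\label{forward}
Let $L$ be $\rho$-generic, with solution $(X,K)$.
\begin{enumerate}
\item From the data with errors at most $\eps\rho^{-c}$, a fast deterministic algorithm finds $K$ with error at most $\eps(1+\|K\|)$. A sufficiently small perturbation of the blocks, of size $t$ and preserving the form \eqref{pencil}, changes $K$ by at most $\rho^ct(1+\|K\|)$.
\item If $Q\ge I/\rho$ and $\sigma_{\min}(B)\ge1/\rho$, then $K$ has rank $m$, and $K^\dagger$ and $\cond K$ are moderate.
\item Suppose that \eqref{order} holds, and that either $Q\ge I/\rho$ and $r=n$, or $Q=0$ and $r=p$. Then
\begin{equation}\label{XK}
X=W^HD^2W,\qquad K=\Gamma DW,
\end{equation}
where $W\in\F^{r,n}$ is well conditioned, $D$ is diagonal with nonincreasing powers of two on the diagonal, and $\Gamma\in\F^{m,r}$ and $D^{-1}$ are moderate. With probability at least $0.99$, a fast randomized algorithm finds such a $D$ exactly, and $W$ and $\Gamma$ with error at most $\eps$.
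\end{enumerate}
\end{theorem}

\begin{proof}
1. Combine Remark~\ref{normal}, Lemma~\ref{reduce} and Theorem~\ref{accurate}. For $i\le p$, a small absolute error in $f_i$ is a small relative error. For $i>p$, the vector $f_i$ affects only $g_i^p=\Theta_{[p]}(z_i)f_i$, and its absolute error is not amplified.

For small $t$ the perturbed pencil is $2\rho$-generic by continuity, and $V$ and $\Lambda$ change by at most $\rho^ct$. The same input is then admissible for both pencils with $\eps=\rho^ct$, so the same output approximates both feedbacks. This gives the second claim.

2. Since $A_c^HX+XA_c=-Q-K^HSK<0$, we have $X>0$. Testing \eqref{are} with a unit eigenvector of $X$ for an eigenvalue $x$ gives
\[
1/\rho\le2\|A_0\|x+\|B_0S^{-1}B_0^H\|x^2 .
\]
Hence $X^{-1}$ is moderate; this uses only $Q\ge I/\rho$. From $K^H=XB_0S^{-1}$ we obtain $\sigma_{\min}(K)\ge\rho^{-c}$.

Let $y\in\C^m$ be any unit vector, and let $i\le p$. We estimate the residue of $\Theta_{[p]}^{-1}$ at $z_i$ on the circle $|s-z_i|=\gamma/2$. By \eqref{circle} and Lemma~\ref{facts}(1),
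\[
\|f_i\|\|g_i^p\|\le\frac\gamma2\max_s\|\Theta_{[p]}(s)^{-1}\|
\le\frac{7n\kappa(f)}2\max_s\|\Theta_{[p]}(s)^{-1}y\|
\le\frac{7n\kappa(f)}2\Big(1+\frac2\gamma\|F\|\|K'^Hy\|\Big).
\]
For $i>p$ we have $\|g_i^p\|\le\|f_i\|$. Thus $\|K'\|\le\rho^c(1+\sigma_{\min}(K'))$. The same inequality follows for $K$, and so $\cond K$ is moderate.

3. Let $Q\ge I/\rho$. With the matrices of Theorem~\ref{graded} put
\[
W_0=\mat{W_1&-W_1\Pi_{12}\\0&I},\qquad D=\diag(D_1,I),\qquad\Gamma_0=[\Gamma_1\ \ F_2].
\]
By \eqref{solution}, $K'=\Gamma_0DW_0$ and $X'=W_0^HDHDW_0$, where
\[
H=\diag(H_1,0)+D^{-1}W_0^{-H}\big(P-\diag(0,\Pi_{22})\big)W_0^{-1}D^{-1}
\]
is moderate and computable. We have $H\ge\diag(H_1,0)-\rho^cD^{-2}$, and also $H\ge\rho^{-c}D^{-2}$ because $X'>0$ has a moderate inverse. A positive combination of these inequalities gives $H\ge\rho^{-c}I$.

If $Q=0$, then $P=0$, and $F_2=0$ by \eqref{column}. The same two representations then hold with $W_0=[W_1\ 0]$, $D=D_1$, $H=H_1$ and $\Gamma_0=\Gamma_1$.

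In both cases, absorb the transformations of Remark~\ref{normal} into $W_0$ and $\Gamma_0$, and permute so that the diagonal of $D$ is nonincreasing. It remains to remove $H$ and to obtain factors over $\F$. Draw a real Gaussian $n\times n$ matrix $\Omega$. By \eqref{smin}, with probability at least $0.99$, both $\Omega$ and all leading square submatrices of $W_0\Omega$ are well conditioned.

Factor $W_0\Omega=L_0U_0$, with $L_0$ lower triangular and $U_0$ unit upper trapezoidal. Put $L_1=DL_0D^{-1}$, and compute the Cholesky factorization $L_1^HHL_1=U_1^HU_1$. By the ordering of $D$, the entries of $L_1^{\pm1}$ and $(D^{-1}U_1D)^{\pm1}$ are at most those of $L_0^{\pm1}$ and $U_1^{\pm1}$ in modulus, and the same holds for their errors. Therefore
\[
W=(D^{-1}U_1D)U_0\Omega^{-1},\qquad\Gamma=\Gamma_0L_1U_1^{-1}
\]
are computable, $W$ is well conditioned and $\Gamma$ is moderate. Since $DW=U_1L_1^{-1}DW_0$, they satisfy \eqref{XK}.

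The matrix $DW\Omega=U_1DU_0$ is upper trapezoidal with positive diagonal, so it is the Cholesky factor of $\Omega^TX\Omega$. If $\F=\R$, then $X$ and $K$ are real by uniqueness. Hence $W$ is real, and so is $\Gamma=KW^\dagger D^{-1}$.
\end{proof}

\section{Backward errors for arbitrary semidefinite weights}\label{sec:back}
We first show that errors in the factors \eqref{XK} can be moved into the blocks of the pencil, however large $D$ is.

\begin{lemma}\label{exact}
In the situation of Theorem~\ref{forward}(3), let $\wh W$ and $\wh\Gamma$ be matrices over $\F$ within $\eps\le\rho^{-c}$ of $W$ and $\Gamma$. Then $(\wh W^HD^2\wh W,\wh\Gamma D\wh W)$ solves a pencil over $\F$ that is obtained from $L$ by changing $A$ and $B$ by at most $\rho^c\eps$ and then applying Remark~\ref{congr} with $\|T-I\|\le\rho^c\eps$.
\end{lemma}

\begin{proof}
Write $\wh\Gamma^HS\wh\Gamma-\Gamma^HS\Gamma=Y+Y^H$, where $Y$ is upper triangular with real diagonal, and put
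\[
\Delta_A=EW^\dagger(D^{-1}YD)W,\qquad\Delta_B=EW^\dagger D^{-1}(\wh\Gamma-\Gamma)^HS,\qquad K_1=\wh\Gamma DW .
\]
Since $\|D^{-1}YD\|_F\le\|Y\|_F$, both perturbations have norm at most $\rho^c\eps$. From $WW^\dagger=I$ we get
\[
XE^{-1}\Delta_A=W^HDYDW,\qquad XE^{-1}\Delta_B=(K_1-K)^HS .
\]
Thus $(X,K_1)$ satisfies the two equations in \eqref{are} for $A+\Delta_A$ and $B+\Delta_B$.

The new closed-loop matrix $A_1$ satisfies $A_1^HX+XA_1=-Q-K_1^HSK_1$. Suppose that $A_1x=\lambda x$ with $x\ne0$ and $\re\lambda\ge0$. Then $Qx=0$, $K_1x=0$ and $(\re\lambda)Wx=0$, which is impossible if $Q>0$. Let $Q=0$. If $Wx=0$, then $A_cx=A_1x=\lambda x$, although $A_c$ is stable. Otherwise $\lambda$ is an imaginary eigenvalue of $E^{-1}(A+\Delta_A)$, which (a), (b) and the Bauer--Fike theorem exclude. So $A_1$ is stable.

Finally, $T=I+W^\dagger(\wh W-W)$ satisfies $WT=\wh W$.
\end{proof}

Now let $L$ and $\delta$ be as in Theorem~\ref{main}. Put $\sigma=\delta/(20n)$ and $\theta=\sigma/(100n)$. Draw, independently, $t_1$ uniformly from $[\sigma,2\sigma]$, $t_2$ uniformly from $[0,\theta]$, and Gaussian matrices $\Omega_A,\Omega_B$ over $\F$. Define $\wt L$ by
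\begin{equation}\label{perturb}
\begin{gathered}
\wt E=E+t_1I,\qquad\wt A=A-\sigma I+\wt E(\theta\Omega_A+t_2I),\qquad\wt B=B+\theta\wt E\Omega_B,\\
\wt Q=Q+\sigma I,\qquad\wt S=S+\sigma I .
\end{gathered}
\end{equation}

\begin{lemma}\label{random}
Let the diagonalization of $\wt E^{-1}\wt A$, including its ordering, be chosen independently of $\Omega_B$. With probability at least $0.9$, the pencil $\wt L$ is $\rho$-generic for $\rho=(n/\delta)^c$, and
\[
\sigma_{\min}(\wt B)\ge1/\rho,\qquad\|\Omega_A\|_F\le10n,\qquad\|\Omega_B\|_F\le10n .
\]
This remains true with $\wt Q=Q$, and with $\wt S=S$ if $S\ge\delta I$.
\end{lemma}

\begin{proof}
Here moderate refers to the parameter $n/\delta$. The two norm bounds fail with probability at most $0.02$, by Markov's inequality. A union bound over the eigenvalues of $E$ gives $\|\wt E^{-1}\|\le200n/\sigma$, except with probability $0.01$. By \eqref{smin} for $\wt E^{-1}\wt B$, the bound on $\sigma_{\min}(\wt B)$ fails with probability at most $0.01$.

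After scaling, Theorem~\ref{shatter} bounds $V^{-1}$ and the reciprocal gaps, except with probability $0.03$. The shift adds $2t_2$ to every $\lambda_i+\bar\lambda_k$. These sums therefore all have modulus at least $\theta/(100n^2)$, except with probability $0.01$. This gives (a) and (b), and (c) holds because $\wt Q\ge0$.

For (d), fix everything except $\Omega_B$, and scale the nodes so that \eqref{nodes} holds. With $\ell_i=V^{-H}e_i$ we have $b_i=(\wt E^{-1}B+\theta\Omega_B)^H\ell_i$, which is almost surely nonzero. Let $k\in\cI\subseteq[p]$.

If $\F=\C$, put $k'=k$ and $x=Ve_k$. If $\F=\R$, let $\lambda_{k'}=\bar\lambda_k$, and let $x$ be the normalized real or imaginary part of $Ve_k$, chosen so that $|x^H\ell_k|\ge1/2$. This is possible because $\ell_k^HVe_k=1$. In both cases $x\in\F^n$ is a unit vector with $|x^H\ell_k|\ge1/2$ and $x^H\ell_i=0$ for $i\ne k,k'$.

Condition on $(I-xx^H)\Omega_B$. The vector $\xi=\Omega_B^Hx$ is still Gaussian, and $b_k$ is a fixed vector plus $\theta(x^H\ell_k)\xi$. The matrix $\Psi=\Theta_{\cI\setminus\{k,k'\}}[b](z_k)$ does not depend on $\xi$. Let $y$ be a dominant unit right singular vector of $\Psi$. By \eqref{anti}, except with probability $2t$, we have $|y^Hb_k|\ge\theta t/2$, and hence
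\[
\|b_k\|\ge\theta t/2,\qquad\|\Psi b_k\|\ge\|\Psi\|\,\theta t/2 .
\]
The matrix $\Theta_{\cI\setminus k}[b](z_k)$ is $\Psi$ multiplied by at most one factor, with singular values in $[\gamma/2,1]$. So the inequality \eqref{tau} for $k$ holds with $\tau=4\|b_k\|/(\gamma\theta t)$.

Take $t=1/(400n^3)$ and a union bound over all $k\in\cI$, for $\cI=[p]$ and for all sets $\cI=[j]\setminus i$. Except with probability $0.01$, Theorem~\ref{key} now shows that $\kappa(b)$ is moderate. The failure probabilities add up to $0.09$.
\end{proof}

By Lemma~\ref{random} and Theorem~\ref{forward}(1),(2), the feedback of the pencil \eqref{perturb} has relative condition number at most $(n/\delta)^c$ with probability at least $0.9$, as claimed in the introduction.

\begin{proof}[Proof of Theorem~\ref{main}]
Put $\rho=(n/\delta)^{c\log(2n)}$ and $\eps=\rho^{-c}$, with sufficiently large constants. Then $\log(\rho/\eps)$ is $O(\log^2(n/\delta))$, so every fast algorithm has the stated cost and precision. The algorithm has three steps.
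\begin{enumerate}
\item Draw $\wt L$ as in \eqref{perturb}.
\item Diagonalize $\wt E^{-1}\wt A$ by Theorem~\ref{tools}(3). Put the unstable eigenvalues first and order them by Lemma~\ref{ordering}.
\item Apply Theorem~\ref{forward}(1),(3) to $\wt L$ to obtain $\wh K$, $D$, $\wh W$ and $\wh\Gamma$, taking real parts if $\F=\R$. Return $\wh K$, $\wh Y=D\wh W$ and $\wh\Gamma$.
\end{enumerate}
A run that exceeds the stated cost is stopped. No rounding occurs in $D\wh W$, because $D$ consists of powers of two.

Step 2 does not use $\Omega_B$, so Lemma~\ref{random} applies to the exact diagonalization that it approximates. With probability at least $1-0.1-0.02-0.01>3/4$, its conclusions and \eqref{order} hold and both randomized subroutines succeed. Assume this, and let $(X,K)$ solve $\wt L$.

By Theorem~\ref{forward}(2), the matrix $T=I+K^\dagger(\wh K-K)$ satisfies $KT=\wh K$ and
\[
\|T-I\|\le\eps(\|K^\dagger\|+\cond K)\le\sigma .
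\]
By Remark~\ref{congr}, $\wh K$ is the exact feedback of a pencil congruent to $\wt L$. By Lemma~\ref{exact}, the pair $(\wh Y^H\wh Y,\wh\Gamma\wh Y)$ is exact after $\wt A$ and $\wt B$ are changed by at most $\sigma/4$ and another congruence with $\|T-I\|\le\sigma$ is applied.

The terms of \eqref{perturb} containing $\Omega_A$ and $\Omega_B$ have norm at most $22n\theta\le\sigma/4$. Before the congruence, each of the five blocks $E,A,B,Q,S$ has therefore moved by at most $2\sigma$ in norm. If $E$ or $R$ was positive semidefinite, it has become positive definite. The congruence preserves this and moves each block by at most $6\sigma$. Since $\|\Delta_A\|_F^2=\|\Delta_J\|_F^2+\|\Delta_R\|_F^2$, both backward errors are at most $8\sigma\sqrt{5n}\le\delta$.

If $S\ge\delta I$, use $\wt S=S$. If $Q=0$, statement 2 is obtained with $\wt Q=0$ from the case $r=p$ of Theorem~\ref{forward}(3), and the congruence keeps this block zero.
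\end{proof}

\section{Comparison with the even backward error}\label{sec:even}
We now show that a small even backward error does not imply a small structured one. The same applies to a small backward error in the coefficients $A$, $BS^{-1}B^H$ and $Q$ of the Riccati equation, even if their semidefiniteness is kept, because the perturbation in the proof is of this kind.

\begin{theorem}\label{gap}
Let $E=I$, $S=I$, $\|A-I\|\le1/8$, $\|B\|\le1$ and $0\le Q\le I$. Suppose that $6\,(5/8)^{n/m}\le\eps\le1$. Then there is a feedback $K_\eps$ with
\[
\etaE(L,K_\eps)\le\sqrt n\,\eps\qquad\text{and}\qquad\etaS(L,K_\eps)\ge1/20 .
\]
In fact, $K_\eps$ stabilizes no system whose coefficients are within $1/20$ of $E,A,B$ in norm.
\end{theorem}

\begin{proof}
For any such system we have $\|A_0-I\|\le1/4$ and $\|B_0\|\le21/19$. If $A_0-B_0K$ is stable, then
\[
2^n\le|\det(2I-A_0+B_0K)|=|\det(2I-A_0)|\,|\det(I_m+K(2I-A_0)^{-1}B_0)|
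\le\big(\tfrac54\big)^n\big(1+\tfrac32\|K\|\big)^m .
\]
Every feedback that stabilizes one of these systems therefore satisfies
\begin{equation}\label{large}
1+\tfrac32\|K\|\ge(8/5)^{n/m}.
\end{equation}
Now replace the $(1,1)$ block of $M$ by $-\eps I$. This is an even perturbation of Frobenius norm $\sqrt n\,\eps$. The equation
\[
A^HX+XA-X(BB^H+\eps I)X+Q=0
\]
has a stabilizing solution $X_\eps\ge0$, since $BB^H+\eps I>0$, $Q\ge0$, and $A$ has no imaginary eigenvalues. The perturbed pencil satisfies \eqref{defl} with $U_1=X_\eps$ and $K_\eps=B^HX_\eps$.

Testing the equation with a dominant eigenvector of $X_\eps$ gives $\eps\|X_\eps\|^2\le\frac94\|X_\eps\|+1$. Hence $\|K_\eps\|\le3/\eps$ and $1+\frac32\|K_\eps\|<6/\eps\le(8/5)^{n/m}$. So $K_\eps$ violates \eqref{large}.
\end{proof}

\begin{example}
Let $m=1$, $E=I$, $S=1$, $B=e_1$, and $Q=0$ or $Q=I$. Let $A$ be the identity plus $1/8$ times the cyclic shift. Then $V$ is the unitary Fourier matrix, the eigenvalue gaps are at least $1/(2n)$, and $|b_i|=n^{-1/2}$ and $\kappa(b)=1$. The pencil is $2n$-generic, so by Theorem~\ref{forward}(1) its feedback has a condition number polynomial in $n$.

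Nevertheless, for $n\ge83$ an even perturbation of spectral norm $10^{-16}$ leads to a feedback that stabilizes no system within distance $0.05$. The failure comes from the loss of the block structure and not from the sensitivity of the feedback to the data.
\end{example}

\section{Conclusions}
For pencils \eqref{pencil} with $Q,S\ge0$, the optimal control problem can be solved with small structured backward error by a randomized algorithm, in nearly matrix multiplication time and polylogarithmic precision. A small even backward error does not imply this. The table summarizes the results.

\begin{center}\small
\begin{tabular}{|l|l|l|l|}\hline
object&assumptions&result&reference\\\hline
$K$&$Q,S\ge0$&exact for a nearby problem&Theorem~\ref{main}(1)\\
$(X,K)$, factored&$Q,S\ge0$&exact for a nearby problem&Theorem~\ref{main}(2)\\
$(X,K)$, factored&$Q=0$, $S\ge\delta I$&only $J,R,E,B$ perturbed&Theorem~\ref{main}(2)\\
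$K$&$\rho$-generic, $Q=Q^H$&small forward error&Theorem~\ref{forward}(1)\\\hline
\end{tabular}
\end{center}

The constants have not been optimized, and the algorithm has not been tested numerically. As with any backward error bound, the computed feedback is guaranteed to stabilize the nearby plant, which need not be the given one. We have not shown that $\log(1/\delta)+O(\log n)$ bits suffice or that randomization can be avoided. The case of indefinite $S$, which arises in $H_\infty$ control, is not covered.

\end{document}
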